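# Concurrency Constrained Scheduling with Almost Equal Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In concurrency constrained scheduling, jobs that are adjacent in a conflict graph must run in disjoint time intervals. Bodlaender, Hermelin and van Leeuwen showed that, for equal processing times, the standard objectives are fixed-parameter tractable in the treewidth $tw$ of this graph. Most of their running times contain a factor $(\log n)^{O(tw)}$. We show that a small perturbation of the processing times moves this logarithm into the exponent.

Fix $\varepsilon>0$, and let the processing times be binary integers within a factor $1+\varepsilon$ of each other. Total completion time, maximum lateness and total tardiness are then polynomial on forests and for every fixed pathwidth. For every fixed treewidth they are solvable in $|I|^{O(\log |I|)}$ time, where $|I|$ is the input length. We prove that already at treewidth two, none of them is polynomial unless XALP $\subseteq$ FPT, and none is solvable in $|I|^{o(\log |I|)}$ time unless the $k\times k$ Clique Hypothesis fails. For maximum lateness we obtain an unconditional equivalence with 3-SAT on inputs of length $N$ and treewidth $O(\log^2N)$. With arbitrary binary processing times, these three problems and the makespan problem are NP-complete on graphs of treewidth two and bounded pathwidth.

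**Keywords:** treewidth · pathwidth · scheduling · concurrency constraints · quasi-polynomial time · XALP

## 1 Introduction

An instance of concurrency constrained scheduling consists of $n$ jobs with positive integer *processing times* $p_j$, and a *conflict graph* $G$ on these jobs. A schedule gives each job a start time $S_j\ge0$, and the job then runs without interruption until $C_j=S_j+p_j$. There is no shortage of machines, so a schedule is *feasible* whenever adjacent jobs receive disjoint intervals $[S_j,C_j)$.

As in [7], we denote these problems by $P_n\mid conc\mid *$. The objective $*$ is the makespan $C_{\max}$, the total completion time $\sum C_j$, the maximum lateness $L_{\max}=\max_j(C_j-d_j)$, or the total tardiness $\sum T_j=\sum_j\max\{0,C_j-d_j\}$, where $d_j$ is the due date of job $j$. Release times, which impose $S_j\ge r_j$, are present only when stated. The first two objectives give the problems Interval Chromatic Number and Non-Preemptive Multichromatic Sum [4].

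*Bounded treewidth conflict graphs:* Let $\mathcal L$ be the set of the four problems

$$P_n\mid conc\mid \textstyle\sum C_j,\qquad P_n\mid conc\mid L_{\max},\qquad P_n\mid conc\mid \sum T_j,\qquad P_n\mid conc,r_j\ge0\mid C_{\max}.$$

Extending work of Jansen [11], Bodlaender, Hermelin and van Leeuwen [7] solve the unit-time case of each of them in $(tw\cdot\log n)^{O(tw)}|I|^{O(1)}$ time, which is FPT. The logarithm comes from the Grundy number of $G$. It disappears for makespan without release times, and also when the parameter is pathwidth. Without release times, they allow processing times up to $p$ at the cost of a factor $p^{O(tw)}$, generalizing a result of Halldórsson and Kortsarz [9]. For unbounded processing times in unary they prove XALP-completeness. Even these hard cases are polynomial for each fixed treewidth.

There are two natural ways to try to improve these algorithms. Equal processing times become unit after scaling, so one may hope to replace $p$ by the *spread* $p_{\max}/p_{\min}$. One may also hope to drop the unary encoding. On trees this is possible: Halldórsson et al. [10] minimize $\sum C_j$ in quadratic time for arbitrary processing times. For bounded treewidth, approximation schemes are known [9]. To our knowledge, no superpolynomial lower bound was known for any of our problems at any fixed treewidth.

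*Related lower bounds:* The closest precedent concerns Weighted Coloring, where jobs run in synchronized batches. Araújo, Nisse and Pérennes [3] used binomial trees to prove an $n^{\Omega(\log n)}$ bound on trees under the Exponential Time Hypothesis, and Araújo, Baste and Sau [2] gave parameterized hardness results on forests. In that problem the batch lengths couple all parts of the graph. Our problems have no such coupling and are easy on forests. Belmonte et al. [5] used the Grundy number to separate treewidth from pathwidth for Grundy Coloring. NP-hardness at fixed treewidth is known for preemptive sum multicoloring on trees [15] and for channel assignment at treewidth three [16].

### Our results

Under the assumptions below, neither improvement is possible. See Table 1.

| Spread | Conflict graph | $P_n\mid conc\mid C_{\max}$ | Problems in $\mathcal L$ |
|---|---|---|---|
| $1$ | fixed treewidth | P | P [7] |
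| fixed bound $>1$ | fixed pathwidth | P | P |
| fixed bound $>1$ | fixed treewidth $\ge2$ | P | $\lvert I\rvert^{\Theta(\log \lvert I\rvert)}$ |
| arbitrary | forest | P | P ([10] for $\sum C_j$) |
| arbitrary | treewidth 2, bounded pathwidth | NP-complete | NP-complete |

**Table 1.** Complexity with numbers in binary. The lower bound in the third row assumes the $k\times k$ Clique Hypothesis.

Thus, among the unweighted problems that [7] solves in FPT time for unit jobs, almost equal processing times cause a quasi-polynomial jump exactly where the running time in [7] contains a logarithm.

Our main result is a reduction (Theorem 2). It takes a 3-CNF formula with a tree decomposition, of total length $N$ and largest bag size $w$, and an integer $1\le\rho\le w$. It produces an equivalent scheduling instance of treewidth two, spread at most $(1+\varepsilon)\rho$, and length

$$2^{O(\sqrt{w/\rho})}\cdot N^{O(1)}.$$

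For $\rho=1$ this gives the lower bound in the third row. It also excludes polynomial time there under the weaker assumption XALP $\not\subseteq$ FPT (Theorem 3). For $L_{\max}$ we give a reduction in the opposite direction as well (Theorem 4). The same constructions show that the spread cannot replace $p$ even in unary, unless XALP $\subseteq$ FPT (Corollary 1), and they yield the last row (Theorem 5).

The idea is as follows. A chain of $\Theta(\log n)$ consecutive jobs can accumulate $\Theta(\log n)$ small deviations, each chosen from polynomially many options. A single start time can therefore store $\Theta(\log^2n)$ bits, and we use it to store the truth assignment of a whole bag. The difficulty is that a conflict only says that one job starts *no earlier* than another one ends, while we need equalities. For $\sum C_j$ we obtain them by balancing costs exactly, and for $L_{\max}$ by running two complementary chains.

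## 2 Preliminaries

We consider decision versions with a threshold $K$. Numbers are in binary unless stated otherwise. We may allow real start times: for integer data, rounding all start times down preserves feasibility and increases no completion time. Hence constructions may use rational data and clear denominators at the end.

Reversing time turns the question $C_{\max}\le K$ with release times $r_j$ into the question $L_{\max}\le0$ with due dates $K-r_j$, and conversely (cf. [7, Theorem 6]). Also, $L_{\max}\le0$ holds exactly when $\sum T_j=0$. So it suffices to prove the lower bounds for $\mathcal L$ for the objectives $\sum C_j$ and $L_{\max}$.

*Complexity assumptions:* Precoloring Extension asks whether a partial proper $q$-coloring of a graph extends to the whole graph. It is XALP-complete parameterized by treewidth [6]. The assumption XALP $\not\subseteq$ FPT follows from FPT $\ne$ W[1].

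The *$k\times k$ Clique Hypothesis* concerns graphs whose vertices form $k$ rows of size $k$. It states that no $2^{o(k\log k)}$-time algorithm decides whether some clique meets every row. Szeider proposed it as a hypothesis in its own right after refutations of the Exponential Time Hypothesis were announced; see [14, 17]. We do not use the Exponential Time Hypothesis.

A tree decomposition of a formula always means one of its primal graph. The usual splitting of long clauses into chains of 3-clauses increases the largest bag size by at most two. Consider a constraint problem with unary and binary constraints, domain size $q$, and a decomposition of width $k$. Write the values in binary and use one clause per forbidden value or pair. This gives an equivalent 3-CNF formula of polynomial size with bags of size $O(k\log q)$. We call it the *binary encoding*.

*Tree decomposition dynamic programming:* A proper coloring is *greedy* if each vertex has a neighbor of every smaller color. A greedy coloring of an $n$-vertex graph uses at most $k\log n+1$ colors if the treewidth is at most $k$ [18], and at most $8(k+1)$ colors if the pathwidth is at most $k$ [8].

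Following [7], call an integral feasible schedule *minimal* if no single job can be moved to an earlier time. Each of our objectives has a minimal optimal schedule. The next lemma adapts arguments from [7, 10].

**Lemma 1.** *In a minimal schedule without release times, each $C_j$ is the total processing time of a path of $G$ that ends in $j$. For $k\ge1$, the makespan is $O(p_{\max}k\log n)$ if $tw(G)\le k$, and $O(p_{\max}k)$ if $pw(G)\le k$.*

*Proof.* A job that cannot start one unit earlier starts at $0$ or at the completion time of a neighbor. Following such neighbors gives the path.

Let $p=p_{\max}$ and $\gamma(j)=\lceil C_j/(2p)\rceil$. Suppose $1\le i<\gamma(j)$. Job $j$ cannot be moved to start at $2p(i-1)$, so some neighbor runs during part of $[2p(i-1),\,2p(i-1)+p_j)$. That neighbor completes in $(2p(i-1),2pi]$. Thus $\gamma$ is a greedy coloring of the subgraph obtained by deleting all edges whose ends have equal $\gamma$. The bounds above apply to this subgraph. ∎

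**Theorem 1.** *On instances of spread at most $\rho$, each problem in $\mathcal L$ is solvable in $n^{O(\rho k^2\log n)}|I|^{O(1)}$ time for treewidth at most $k$, and in $n^{O(\rho k^2)}|I|^{O(1)}$ time for pathwidth at most $k$. The latter bound also holds for $P_n\mid conc\mid C_{\max}$ at treewidth at most $k$. On forests, all five problems are polynomial for every spread.*

*Proof.* By time reversal we may assume that there are no release times. Take a minimal optimal schedule. The paths in Lemma 1 have at most $C_{\max}/p_{\min}$ jobs. This is $O(\rho k\log n)$ in the first case and $O(\rho k)$ in the second. It is also $O(\rho k)$ for the makespan objective, since a $(k+1)$-coloring gives makespan at most $(k+1)p_{\max}$. Enumerating the paths gives each job a list of $n^{O(\rho k\log n)}$ or $n^{O(\rho k)}$ candidate completion times. In a forest, at most $n$ paths end in any job.

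Compute a tree decomposition of width $O(k)$ [12] and run the standard dynamic program (cf. [7, Theorem 1]). Its table for a bag has one entry for every conflict-free choice of candidates for the jobs in the bag. ∎

## 3 Difference Systems and Release Times

Our reductions have three steps. We translate a formula into a system of difference constraints, translate the system into jobs with release times, and remove the release times. This section contains the first and the last step. From now on, fix a rational $0<\varepsilon\le1$.

**Definition 1.** A *difference system* is a digraph $D$ without isolated nodes and with in-degrees at most two, together with:

- a level $\ell(v)\ge0$ for each node, such that every arc goes up exactly one level and the sources are exactly the nodes of level $0$;
- a finite nonempty set $A_e$ of nonnegative integers for each arc $e$.

A *solution* assigns a number $y_v$ to each node, so that $y_v=0$ at sources and $y_v-y_u\in A_e$ for each arc $e=(u,v)$.

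The *height* $h$ is the largest level, and the *size* is $m=|V(D)|+\sum_e|A_e|$. We put $M=1+h\cdot\max_e\max A_e$, so all solutions take values in $[0,M]$. Undirected notions such as treewidth refer to the underlying graph of $D$.

**Lemma 2.** *Let a 3-CNF formula be given with a tree decomposition, of total length $N$ and largest bag size $w$. For any integer $1\le s\le w$, one can compute in $2^{O(w/s)}N^{O(1)}$ time a difference system that is solvable if and only if the formula is satisfiable. It is a tree of height at most $s+2$, and all its numbers are below $2^w$.*

*Proof.* We may assume that no clause is empty. By inserting and duplicating bags, we arrange two properties. First, of any two adjacent bags, one contains the other and has at most one more variable. Second, each clause is assigned to a bag containing its variables, with at most one clause per bag.

Going down from a root, give each variable $z$ a position $\pi(z)\in\{0,\dots,w-1\}$ so that the positions within each bag are distinct. The *code* of an assignment $\alpha$ to a subset $Z$ of a bag is $\sum_{z\in Z}\alpha(z)2^{\pi(z)}$. Given $Z$, the code determines $\alpha$.

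Split each bag $X$ into possibly empty parts $Z_0,Z_1,\dots,Z_s$. Here $Z_0$ holds the variables of the clause assigned to $X$, if there is one, and every other part has size at most $\lceil w/s\rceil$. Create a directed path with $s+1$ arcs from a new source to a node $v_X$. The arc for $Z_i$ carries the codes of all assignments to $Z_i$, except that for $Z_0$ we omit the assignments that violate the clause. The values that this path permits at $v_X$ are exactly the codes of the assignments to $X$ that satisfy its clause.

For adjacent bags $X\subseteq X'$, add a node of level $s+2$ with two incoming arcs. The arc from $v_{X'}$ carries $\{0\}$. The arc from $v_X$ carries the codes of all assignments to $X'\setminus X$. This node can receive a value exactly when the assignment encoded at $v_{X'}$ extends the one encoded at $v_X$.

The bags containing any given variable are connected. Hence solutions correspond to satisfying assignments. The remaining claims are immediate from the construction. ∎

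To remove release times we use trees of the kind introduced for chromatic sums by Kubicka and Schwenk [13]. The rooted tree $T_1$ is a single vertex. The root of $T_t$ is adjacent to the roots of $t-i+1$ copies of $T_i$, for each $i<t$. The *canonical coloring* gives color $i$ to the root of every copy of $T_i$. Let $\Sigma_t$ be its sum on $T_t$.

**Lemma 3.** *The tree $T_t$ has at most $4^t$ vertices. Every proper coloring of it with positive integers has sum at least $\Sigma_t$, and at least $\Sigma_t+1$ if the root does not have color $t$.*

*Proof.* Both claims hold for $t=1$. For $t\ge2$, induction gives
$$|T_t|\le1+\sum_{r\ge1}(r+1)4^{t-r}=1+\tfrac79\,4^t\le4^t.$$
By induction, no subtree of the root costs less than canonically. This settles the case that the root has color at least $t$. If it has color $i<t$, then it saves $t-i$, but each of its $t-i+1$ copies of $T_i$ costs at least one more. ∎

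Call an instance with integer data and release times *aligned with horizon $H$* if there are numbers $U$ and $\eta\le\varepsilon U/3$ with the following properties. Every processing time is within $\eta$ of $U$, and every nonzero release time is within $\eta$ of one of $U,2U,\dots,HU$.

**Lemma 4.** *Let $I$ be an aligned instance with $n_0$ jobs and horizon $H$ that asks for $L_{\max}\le0$, or for $\sum C_j\le K$ with $0\le K=O(n_0HU)$. For any integer $\rho\ge1$, one can compute in $2^{O(H/\rho)}(|I|+H)^{O(1)}$ time an equivalent instance without release times and with spread at most $(1+\varepsilon)\rho$. Its conflict graph is obtained by attaching pendant trees, which are single vertices if $\rho\ge H$.*

*Proof.* Consider a job $j$ whose release time is within $\eta$ of $tU$, where $1\le t\le H$. Put $\tau=\lceil t/\rho\rceil$ and $\lambda=r_j/\tau$. Since $1\le t/\tau\le\rho$, we have $U-\eta\le\lambda\le\rho U+\eta$. We make $j$ adjacent to the roots of copies of $T_1,\dots,T_\tau$, all of whose jobs have processing time $\lambda$. After doing this for every such $j$, the spread is at most $(\rho U+\eta)/(U-\eta)\le(1+\varepsilon)\rho$.

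In the *canonical schedule* of these trees, a job of canonical color $i$ runs in $[(i-1)\lambda,i\lambda)$. This is compatible with every start time $S_j\ge r_j$.

For $L_{\max}$, attach one copy of each tree, and give the jobs of canonical color $i$ due date $i\lambda$. By induction on $i$, these due dates force the canonical schedule. The neighbors of $j$ then cover $[0,r_j)$, so $S_j\ge r_j$.

For $\sum C_j$, attach $W=\lfloor2K/U\rfloor+1$ copies of each tree. The new threshold is $K+K^*$, where $K^*$ is the canonical cost of all attached trees. A yes-instance clearly remains one.

Conversely, consider a feasible schedule of cost at most $K+K^*$. On each attached tree, $\lfloor C/\lambda\rfloor$ is a proper coloring with positive integers. By Lemma 3 every tree costs at least its canonical cost, so the original jobs cost at most $K$.

Suppose that $S_j\in[(i-1)\lambda,i\lambda)$ for some $i\le\tau$. The root of a copy of $T_i$ attached to $j$ then completes before $i\lambda$, or at $i\lambda+p_j$ or later. If its color is not $i$, this copy costs at least $\lambda\Sigma_i+\lambda$. If its color is $i$, the copy costs at least $\lambda\Sigma_i+p_j$. Either way the excess is at least $U/2$. The $W$ copies have total excess more than $K$, a contradiction. So all release times are respected.

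Finally, multiply all data by $H!$ to make them integral. ∎

## 4 Almost Equal Processing Times

We now translate a difference system $D$ into an aligned instance, first for $\sum C_j$ and then for $L_{\max}$.

### 4.1 Total completion time

Each node $v$ will have an *anchor* job, and $y_v$ will be its delay beyond its release time. Each element $a\in A_e$ will have a pair of jobs that can run in either order. The cheaper order forces $y_v-y_u\ge a$. We choose the savings so that they compensate for the resulting delays exactly when $y_v-y_u\in A_e$.

First multiply all sets $A_e$ by $4$. This preserves solvability and makes the job data below integral. For each node $v$, put
$$\mu_v=1+2\sum_{e\text{ leaving }v}|A_e|.$$
This will be the number of jobs that share the delay of $v$.

For every arc $e=(u,v)$, fix a directed path that starts at a source and ends with $e$, and give it weight $\mu_v/\deg^-(v)$. Let $R_e>0$ be the total weight of the paths that contain $e$. Given nonnegative values $y_v$, write $\delta_e=y_v-y_u$. Telescoping along each path shows that

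$$\sum_v\mu_vy_v\ \ge\ \sum_eR_e\delta_e+\sum_{v\text{ source}}y_v,\tag{1}$$

with equality if $y$ vanishes on the sources. Let $Q=\sum_eR_e\max A_e$.

We construct the following jobs, for an integer $U$ chosen below.

- For each node $v$, an anchor, also called $v$, with processing time $U$ and release time $3\ell(v)U$.
- For each arc $e=(u,v)$ with $A_e=\{a_1<\dots<a_q\}$ and each $i\le q$, a *switch* consisting of two jobs $f$ and $g$. Its *penalty* is $b=Q+2$ if $i=1$, and $b=R_e(a_i-a_{i-1})$ otherwise. Both jobs are released at $(3\ell(u)+1)U$, and
$$p_f=U+\tfrac12(a_i+b),\qquad p_g=U+\tfrac12(a_i-b).$$
The conflicts are $\{u,f\}$, $\{u,g\}$, $\{f,g\}$ and $\{f,v\}$.

Let $n_0\le2m$ be the number of jobs, and let $\eta$ be the largest value of $a_i+b$ over all switches. Set $U=\lceil5\eta n_0/\varepsilon\rceil$ and
$$K=Q+\sum_v\mu_v(3\ell(v)+1)U+\sum_{\text{switches}}(p_f+2p_g).$$
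The instance is aligned with horizon $3h$, and $K=O(n_0hU)$. Its treewidth is at most $\max\{2,tw(D)\}$: for each switch, append the bags $\{u,v,f\}$ and $\{u,f,g\}$ to a bag containing $u$ and $v$.

Call a feasible schedule *orderly* if, in every switch, both jobs follow $u$ and job $f$ precedes $v$. Put $y_v=S_v-3\ell(v)U\ge0$. A switch is *on* if $g$ precedes $f$, and *off* otherwise.

In an orderly schedule, a switch that is on satisfies $C_f+C_g\ge2C_u+p_f+2p_g$. It also forces $\delta_e\ge a_i$, because $p_f+p_g=2U+a_i$. For a switch that is off, the bound on $C_f+C_g$ is larger by $p_f-p_g=b$. Summing over all jobs gives

$$\sum_jC_j\ \ge\ K-Q+\sum_v\mu_vy_v+\sum_{\text{off switches}}b.\tag{2}$$

Equality holds if the two jobs of every switch run back to back directly after $u$.

**Lemma 5.** *If $D$ has a solution, then there is a feasible schedule with $\sum C_j\le K$.*

*Proof.* Given a solution $y$, start each anchor $v$ at $3\ell(v)U+y_v$. Run the jobs of each switch back to back directly after $u$, with the switch on exactly when $a_i\le\delta_e$. All release times are met, as $y\ge0$.

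We have $S_v=C_u+2U+\delta_e$. If the switch is on, then $C_f=C_u+2U+a_i\le S_v$. If it is off, then $C_f\le C_u+2U\le S_v$. So the schedule is feasible and orderly.

Since $\delta_e\in A_e$, the penalties of the off switches of $e$ add up to $R_e(\max A_e-\delta_e)$. Both (1) and (2) are equalities, so the cost is $K$. ∎

**Lemma 6.** *If there is a feasible schedule with $\sum C_j\le K$, then $D$ has a solution.*

*Proof.* We first show that the schedule is orderly. Give anchor $v$ the *nominal time* $(3\ell(v)+1)U$. In each switch, give the earlier job the nominal time $(3\ell(u)+2)U$ and the later job the nominal time $(3\ell(u)+3)U$. By the release times, no job completes more than $\eta$ before its nominal time. The threshold $K$ exceeds the sum of the nominal times by
$$Q+\sum_{\text{switches}}\tfrac12(3a_i-b)\le2\eta n_0.$$
Hence no job completes more than $3\eta n_0$ after its nominal time. As $U>3\eta n_0+\eta$, conflicting jobs run in the order of their nominal times. So the schedule is orderly.

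By (2), no switch with penalty $Q+2$ is off. Thus $\delta_e\ge\min A_e$ for every arc. Let $\alpha_e$ be the largest element of $A_e$ that is at most $\delta_e$. All switches of $e$ with $a_i>\alpha_e$ are off, and their penalties add up to $R_e(\max A_e-\alpha_e)$. Now (1) and (2) give
$$K\ \ge\ \sum_jC_j\ \ge\ K+\sum_eR_e(\delta_e-\alpha_e)+\sum_{v\text{ source}}y_v.$$
Every term of the last two sums is nonnegative, so all of them vanish. Therefore $y$ is a solution. ∎

### 4.2 Maximum lateness

Here there are no costs to balance. Instead we use the familiar device of forcing equality by propagating both a value and its complement. The two chains must make the same choices, and we must coordinate them within treewidth two.

For each sink $v$ of $D$, choose a directed path from a source to $v$, with arcs $e_1,\dots,e_t$. Append to $v$ a new directed path whose arcs carry $-A_{e_t},\dots,-A_{e_1}$. Call the result $D'$; its height is at most $2h$. By retracing its values, any solution of $D$ extends to $D'$ with values in $[0,M]$ and with value $0$ at every sink.

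We next define a *labeled system*. Each of its variables $x$ has a level $\ell(x)$, and must receive a *label* from a given set and an integer *value* $y(x)$ from a given interval $[lo_x,hi_x]\subseteq[0,M]$. A *link* $x\to x'$ goes up one level and has a table $\sigma$ with integer entries in $[-M,M+1]$. If $x$ and $x'$ have labels $c$ and $c'$, the link requires
$$y(x')\ge y(x)+\sigma(c,c').$$

For each node $v$ of $D'$, create variables $v^+$ and $v^-$ of level $\ell(v)$, and a variable $v^\circ$ of level $\ell(v)+1$. All three have the same labels. A label $c$ is a choice of one element $c_e$ from the set of each arc $e$ entering $v$. There are at most $m^2$ labels, and a source has exactly one. We impose the following constraints.

- If $v$ is a source or a sink, then $y(v^+)=0$ and $y(v^-)=M$. All other values range over $[0,M]$.
- There are links $v^+\to v^\circ$ and $v^-\to v^\circ$, with $\sigma(c,c')=-M$ if $c=c'$ and $\sigma(c,c')=M+1$ otherwise.
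- For each arc $e=(u,v)$, there is a link $u^+\to v^+$ with $\sigma(c,c')=c'_e$, and a link $u^-\to v^-$ with $\sigma(c,c')=-c'_e$.

**Lemma 7.** *The labeled system is satisfiable if and only if $D$ has a solution.*

*Proof.* Extend a solution $y$ of $D$ to $D'$. Give $v^+$, $v^-$ and $v^\circ$ the values $y_v$, $M-y_v$ and $0$, and the label formed by the differences of $y$ on the arcs entering $v$. This satisfies all constraints.

Conversely, the links into $v^\circ$ force $v^+$ and $v^-$ to have the same label $c$. For an arc $e=(u,v)$ we then have
$$y(v^+)\ge y(u^+)+c_e\qquad\text{and}\qquad y(v^-)\ge y(u^-)-c_e.$$
So $y(v^+)+y(v^-)$ never decreases along an arc. It equals $M$ at all sources and sinks, and every arc lies on a path from a source to a sink. Hence all these inequalities are tight, and the values $y(v^+)$ solve $D$. ∎

We now construct the jobs. Number the labels of each variable $x$ as $0,\dots,q_x-1$. Set
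$$B=2M+1,\qquad\eta=2B\max_xq_x,\qquad U=\lceil3\eta/\varepsilon\rceil,\qquad t_x=(2\ell(x)+2)U.$$
Label $c$ and value $y$ will be represented by the start time $t_x+cB+y$.

- For each variable $x$, create an *anchor* $x$ with processing time $U$, release time $t_x+lo_x$, and due date $t_x+(q_x-1)B+hi_x+U$.
- For each $x$ and each $0\le c<q_x-1$, create a *gap guard* in conflict with $x$ only. It has processing time $U$, release time $t_x+(c+1)B+lo_x-U$, and due date $t_x+cB+hi_x+2U$.
- For each link $x\to x'$ and each pair of labels $(c,c')$, create a *link guard* in conflict with $x$ and $x'$ only. Its processing time is $p=U+(c'-c)B+\sigma(c,c')$. Its release time is $t_x+cB+M+1-p$, and its due date is $t_{x'}+c'B-1+U+p$.

The instance is aligned with horizon $4h+4$.

If $D$ is a forest, the conflict graph has treewidth at most two. Take a bag $\{v^+,v^-,v^\circ\}$ for each node of $D'$. For each arc $(u,v)$, connect the bags of $u$ and $v$ through the bags $\{u^+,u^-,v^+\}$ and $\{u^-,v^+,v^-\}$. Then append a bag for each guard, containing the guard and its at most two neighbors. For general $D$, replace each node $v$ by $v^+,v^-$ in a decomposition of $D'$ and append bags for the other jobs. This gives width at most $2\,tw(D)+1$.

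**Lemma 8.** *There is a feasible schedule with $L_{\max}\le0$ if and only if the labeled system is satisfiable.*

*Proof.* It suffices to consider integral schedules. No two anchors conflict, and no two guards conflict. So we fix start times $t_x+z_x$ for the anchors within their windows, and ask for each guard separately whether it can be placed.

We have $0\le z_x\le\eta$ and $U\ge3\eta$. Thus $x$ ends before $x'$ starts for every link $x\to x'$, and the window of each guard of this link contains the time between them. Moreover, the window of every guard is longer than its processing time.

A gap guard fits before $x$ exactly when $z_x\ge(c+1)B+lo_x$, and after $x$ exactly when $z_x\le cB+hi_x$. So all gap guards of $x$ can be placed exactly when $z_x=aB+y(x)$ for a label $a$ and a value $y(x)\in[lo_x,hi_x]$. Assume this for all variables.

Consider a link $x\to x'$ whose ends have labels $a$ and $a'$. Its guard for $(c,c')$ fits

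1. before $x$ exactly when $z_x\ge cB+M+1$, that is, when $a>c$;
2. after $x'$ exactly when $z_{x'}\le c'B-1$, that is, when $a'<c'$;
3. between them exactly when $z_{x'}-z_x\ge(c'-c)B+\sigma(c,c')$.

If $(c,c')=(a,a')$, only the third option is available, and its condition is the constraint of the link.

Every other guard can be placed. Indeed, if the first two options fail, then $a\le c$ and $a'\ge c'$, with at least one inequality strict. Therefore
$$z_{x'}-z_x\ge(c'-c)B+B-M=(c'-c)B+M+1,$$
and the third option applies. ∎

### 4.3 The lower bounds

Applying Lemma 4 to the two constructions gives the following.

**Lemma 9.** *Let $D$ be a difference system and $\rho\ge1$ an integer. For each problem in $\mathcal L$, one can compute in $2^{O(h/\rho)}(m+\log M)^{O(1)}$ time an instance of spread at most $(1+\varepsilon)\rho$ that is a yes-instance if and only if $D$ has a solution. Its treewidth is at most $2\,tw(D)+1$, and at most two if $D$ is a forest. For constant $h$, all its numbers are polynomial in $m$ and $M$.*

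**Theorem 2.** *Let a 3-CNF formula be given with a tree decomposition, of total length $N$ and largest bag size $w$, and let $1\le\rho\le w$ be an integer. For each problem in $\mathcal L$, one can compute in $2^{O(\sqrt{w/\rho})}N^{O(1)}$ time an equivalent instance of treewidth at most two and spread at most $(1+\varepsilon)\rho$.*

*Proof.* Apply Lemma 2 with $s=\lceil\sqrt{\rho w}\rceil$, and then Lemma 9. Both $w/s$ and $(s+2)/\rho$ are $O(\sqrt{w/\rho})$. ∎

**Theorem 3.** *Consider any problem in $\mathcal L$, with numbers in binary, on conflict graphs of treewidth at most two.*

1. *For spread at most $1+\varepsilon$, it is not solvable in polynomial time unless XALP $\subseteq$ FPT.*
2. *For spread at most $1+\varepsilon$, it is not solvable in $|I|^{o(\log|I|)}$ time unless the $k\times k$ Clique Hypothesis fails.*
3. *When the bound $\rho$ on the spread varies, it is not solvable in $|I|^{o(\rho)\log|I|}$ time unless the same hypothesis fails.*

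*Proof.* Take an $n$-vertex instance of Precoloring Extension of treewidth $k$. We may assume that it has fewer than $n$ colors, since otherwise the answer is yes. Using a decomposition from [12], its binary encoding has $w=O(k\log n)$. Theorem 2 with $\rho=1$ then takes time
$$2^{O(\sqrt{k\log n})}n^{O(1)}\le2^{O(k)}n^{O(1)}.$$
A polynomial algorithm for the resulting instance would put Precoloring Extension in FPT. This proves the first claim.

The binary encoding of $k\times k$ Clique, with one constraint variable per row and a single bag, has $N=k^{O(1)}$ and $w=\Theta(k\log k)$. With $\rho=1$ we get $\log|I|=O(\sqrt w)$. With $\rho=\lceil\sqrt w\rceil$ we get $\log|I|=O(w^{1/4})$ and spread $O(\sqrt w)$. In the respective cases, the algorithms in the second and third claims would run in $2^{o(w)}=2^{o(k\log k)}$ time. ∎

So, under this hypothesis, neither the factor $\log n$ nor the factor $\rho$ in the first exponent of Theorem 1 can be improved.

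For maximum lateness we can also locate the problem without any hypothesis. Let $\mathrm{Log}^2$-SAT be 3-SAT where the input, of length $N$, includes a tree decomposition with bags of size at most $\log^2N$. By padding, a constant factor in this bound is immaterial. Satisfiability at polylogarithmic treewidth was studied by Allender et al. [1].

**Theorem 4.** *For all fixed $k\ge2$ and $\rho>1$, the problem $P_n\mid conc\mid L_{\max}$ with treewidth at most $k$ and spread at most $\rho$ is equivalent to $\mathrm{Log}^2$-SAT under polynomial-time many-one reductions.*

*Proof.* Theorem 2 gives one direction. For the other, Lemma 1 lets us restrict each start time to a sum of $O(\log n)$ members of $\{0,p_1,\dots,p_n\}$. Give each job $O(\log^2n)$ Boolean variables that name these summands, where unused names stand for $0$. We must express $S_j+p_j\le d_j+K$ for each job, where we may assume $d_j+K\ge0$. For each edge we must express that $S_i+p_i\le S_j$ or $S_j+p_j\le S_i$.

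Each inequality compares two sums of $O(\log n)$ nonnegative numbers. Evaluate it one bit position at a time, starting from the least significant one. For each position, introduce variables for the current bit of each summand, for the carries, and for the outcome of the comparison so far. These are $O(\log n)$ variables. Each is a function of one name, or of other variables of this position and the previous one. So it can be defined by $n^{O(1)}$ clauses. A final clause demands the required outcome.

In a width-$O(k)$ decomposition of $G$, replace each job by its naming variables. For each job or edge condition, append a path of bags to a bag containing the jobs involved. Each new bag holds their naming variables and the variables of two consecutive positions. All bags have size $O(\log^2n)$, also after splitting the long clauses. ∎

Lemma 9 also applies to the unary setting of [7].

**Corollary 1.** *Unless XALP $\subseteq$ FPT, no problem in $\mathcal L$ is FPT parameterized by treewidth, even for unary data of spread at most $1+\varepsilon$.*

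*Proof.* Take an instance of Precoloring Extension with $2\le q<n$ colors. For each vertex, create a node of level $1$ with an arc from a private source. This arc carries the colors allowed for the vertex. For each edge $uv$, create a node of level $2$. Its arc from $u$ carries $\{q\}$, and its arc from $v$ carries $\{1,\dots,2q-1\}\setminus\{q\}$. This node can receive a value exactly when $y_u\ne y_v$.

The system has height at most two, and it arises from the given graph by subdividing edges and adding leaves. Now apply Lemma 9 with $\rho=1$. ∎

## 5 Arbitrary Processing Times

When the spread is unbounded, Lemma 4 needs only single jobs, so the height of a system may be polynomial. This gives NP-hardness for $\mathcal L$. The next lemma transfers it to the makespan objective.

**Lemma 10.** *For a connected conflict graph with at least one edge and positive due dates, deciding $L_{\max}\le0$ reduces in polynomial time to $P_n\mid conc\mid C_{\max}$. The reduction preserves treewidth at most two and increases the pathwidth by at most two.*

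*Proof.* Let $T=\max_jd_j$, and ask for makespan at most $2T$. For each edge $\{i,j\}$, add two jobs $z,z'$ of processing time $T$, and make $z$ adjacent to $i$, $j$ and $z'$. For each original job $j$, add a leaf of processing time $2T-d_j$ adjacent to $j$. Treewidth at most two is preserved by appending bags. For pathwidth, insert each added pair or leaf into its own copy of a bag containing its neighbors.

A schedule with $L_{\max}\le0$ extends to the new jobs: run every $z'$ in $[0,T)$, every $z$ in $[T,2T)$, and the leaf of $j$ in $[d_j,2T)$.

Conversely, in a schedule of makespan at most $2T$, each $z$ fills one half of $[0,2T)$. Both ends of its edge then lie in the other half. By connectivity, all original jobs lie in the same half. Reversing time if necessary, we may assume that it is the first. The leaf of $j$ has processing time at least $T>S_j$, so it follows $j$. Hence $C_j\le d_j$. ∎

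**Theorem 5.** *With numbers in binary, $P_n\mid conc\mid C_{\max}$ and all problems in $\mathcal L$ are NP-complete on conflict graphs of treewidth two and pathwidth bounded by an absolute constant. For $\sum C_j$, the graphs can also be taken to be outerplanar.*

*Proof.* Membership in NP follows from Lemma 1 and time reversal. For hardness, take an instance of Subset Sum with items $a_1,\dots,a_h$ and target $t$. Let $D$ consist of two directed paths with $h$ arcs each that share only their last node. The arcs of the first carry $\{0,a_1\},\dots,\{0,a_h\}$. The arcs of the second carry $\{t\},\{0\},\dots,\{0\}$. This system is solvable exactly when some subset of the items sums to $t$.

Apply Lemma 9 with $\rho=4h+4$. This takes polynomial time, and all attached trees are single jobs. Lemma 10 then handles the makespan.

To bound the pathwidth, note that $D$ is a path and that $D'$ consists of three paths with a common end. Take a path decomposition of constant width and replace each node by its one or three anchors. Once the anchors are deleted, each component of the conflict graph is a tree with at most two non-leaf vertices, and its neighbors lie in one bag. Inserting these components one at a time into copies of those bags adds only a constant to the width.

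Finally, every set $A_e$ has at most two elements. So each block of the graph for $\sum C_j$ is an edge, a triangle, or a cycle $u,g_1,f_1,v,f_2,g_2$ with the chords $uf_1$ and $uf_2$. All blocks are outerplanar, and hence so is the graph. ∎

## 6 Discussion

For unit jobs, the gap between the Grundy bounds $O(pw)$ and $O(tw\log n)$ affects only the speed of the FPT algorithms in [7]. For almost equal processing times in binary, it separates polynomial from quasi-polynomial time, under the stated assumptions. The separation occurs at treewidth two, the smallest possible value. Large numbers are necessary for our lower bounds at fixed treewidth, since all the problems are pseudo-polynomial there [7, Theorem 1].

Some questions remain. First, we have no analogue of Theorem 4 for $\sum C_j$ or $\sum T_j$. Their partial costs may have too many bits to be stored in a bag of size $O(\log^2n)$. Second, we have not addressed the quadratic dependence on the width in Theorem 1. Finally, our construction for $\sum C_j$ is outerplanar when all sets $A_e$ have at most two elements, whereas the quasi-polynomial bound uses large sets. It would be interesting to know whether almost equal processing times are tractable on outerplanar conflict graphs.
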